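# The General Dimension and the Rounds of Exact Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study how many queries exact learning [1] requires, and how many of them must wait for the answers to earlier ones. Computation time is not counted. The starting point is the general dimension of Balcázar, Castro and Guijarro [2] (see also [3]). For a class of $N$ concepts with general dimension $d$ under an arbitrary protocol, their main theorem bounds the learning complexity by

$$d\le \mathrm{LC}\le d\lceil\ln N\rceil. \tag{1}$$

More is known for particular queries. For membership queries, Moshkov [14] and Hegedüs [11] save a factor of order $\log d$. For equivalence queries, with or without membership queries, there are bounds in terms of the Littlestone dimension [5, 10]. Bshouty [4] studied these two kinds of queries in parallel. When every query has a single correct answer, the halving algorithms of [11, 12, 14] can be run in $O(\log N)$ rounds, and Ghuge, Gupta and Nagarajan [8] give $r$-round algorithms for the expected cost that lose about $rN^{1/r}$.

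Halving relies on the fact that an unexpected answer refutes every concept satisfying the expected one. This fails as soon as the teacher can choose between two correct answers. The algorithms that allow such a choice, in [2] and in the covering model of Guillory and Bilmes [9], ask one query at a time.

Here we sharpen (1) and extend it to learners that ask $p$ queries per round. The relevant parameter is the *ambiguity* $s$, the largest number of correct answers to one query for one target. We prove the following for every protocol.

(a) The number of rounds is at most $(D-\frac12)\ln(N/D)+D+1$, where
$$D=s+\frac{d-s}{p},\qquad 1\le p\le\max(1,d-s).$$
In particular, $(1+\varepsilon)d(\ln N+2)$ queries suffice in only $O((s/\varepsilon)\ln N)$ rounds, however large $d$ is.

(b) For $p=1$, the recurrence behind (a) gives the exact largest learning complexity for all $d$ and $N$. Equivalence queries attain it.

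(c) With any number $r$ of rounds, $(2sd)^{O(1)}N^{O(s/r)}$ queries per round suffice. For fixed $s$ and $\varepsilon>0$, a constant number of rounds and $O(dN^\varepsilon)$ queries suffice.

We also show that (a) is optimal up to a constant factor for $p=O(d/s)$ and $s\ge2$, that linear speed-up can stop at that point, and that the order $s/r$ of the exponent in (c) is optimal for $r\ge s$. The gain over (1) in the number of queries is of lower order when $d=N^{o(1)}$, and (b) shows that this cannot be helped. The main gain is in adaptivity.

## 2 Notation and the setting for learning in rounds

We use the framework of [2]. The set of Boolean functions of $n$ variables is $B_n$, and $\|X\|$ is the cardinality of $X$. An *answer* $\Lambda$ is a property of functions, which we identify with a subset of $B_n$. It *eliminates* the functions outside it. A *protocol* $P$ assigns to each query $q\in Q$ a set $P_q$ of answers whose union is $B_n$. An *answering scheme* selects at least one answer for each query.

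The *general dimension* $\mathrm{Gdim}(C,P)$ of a class $C\subseteq B_n$ is the least $d$ such that every scheme contains at most $d$ answers that together leave at most one member of $C$.

In a *round*, the learner submits at most $p$ queries. The teacher sees them all and gives to each an answer satisfied by the target. The *version space* consists of the members of $C$ that satisfy all answers so far. We write $\mathrm{RC}_p(C,P)$ for the least number of rounds in which the learner can always reduce it to one function. Thus $\mathrm{RC}_1=\mathrm{LC}$. As usual, the teacher may be regarded as an adversary who keeps the version space nonempty.

The *ambiguity* of $P$ on $C$ is
$$s=\max_{q\in Q,\ c\in C}\|\{\Lambda\in P_q\mid c\in\Lambda\}\|.$$
Membership, restricted equivalence and unspecified attribute value membership queries have $s=1$. Yes/no queries that may be answered either way on borderline targets have $s\le2$. Statistical queries with tolerance $\tau$, answered by multiples of $\tau$, have $s\le3$.

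Throughout, $N=\|C\|\ge2$ and $d=\mathrm{Gdim}(C,P)$ is finite. Then $1\le d<N$ by [2, Theorem 4].

## 3 Learning in rounds and the general dimension

We begin with a weighted form of [2, Lemma 2]. For a function $w$ on $C$, write $w(X)=\sum_{c\in X}w(c)$.

**Lemma 1** *For every $w:C\to[0,1]$ there is a query $q$ such that $w(C\setminus\Lambda)\ge(w(C)-1)/d$ for all $\Lambda\in P_q$.*

**Proof** We may assume $w(C)>1$. If the lemma fails, choose a violating answer for each query. Any $d$ answers of this scheme eliminate weight less than $w(C)-1$. They therefore leave at least two functions, contrary to the definition of $d$. □

Applied to the indicator of a pair, the lemma gives a query that *separates* the pair: no answer to it contains both functions.

To use several queries at once, we must prevent their answers from eliminating the same functions. The next lemma reserves weight for each query in advance. Only $s$ answers per query need a reservation.

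**Lemma 2** *Let $1\le p\le\max(1,d-s)$ and $D=s+(d-s)/p$. For every $V\subseteq C$ with $\|V\|=x+1\ge2$, there are $p$ queries such that any answers to them eliminate at least $x/D$ members of $V$.*

**Proof** For $p=1$ we have $D=d$, and Lemma 1 applies. Otherwise $D\ge s+1$. Call an answer *weak* if it eliminates fewer than $x/D$ members of $V$. Any $s+1$ weak answers have a common member in $V$, so each query has at most $s$ weak answers.

Put
$$z=\frac{x}{pD}=\frac{x}{d+s(p-1)},$$
and let $w_1$ be the indicator of $V$. For $i=1,\dots,p$, suppose that $0\le w_i\le w_1$ and $w_i(C)\ge x+1-(i-1)sz$. This is at least $1+dz$, so Lemma 1 gives a query $q_i$ all of whose answers eliminate $w_i$-weight at least $z$.

For each weak answer $\Lambda$ to $q_i$, choose a function $u_{i,\Lambda}$ that vanishes on $\Lambda$, has total weight $z$, and satisfies $0\le u_{i,\Lambda}\le w_i$. Define
$$w_{i+1}=w_i-\max_\Lambda u_{i,\Lambda},$$
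where the maximum is pointwise, and is zero if there are no weak answers. Then $w_{i+1}\ge0$ and the total weight drops by at most $sz$, so the construction continues.

Consider answers $\Lambda_1,\dots,\Lambda_p$ to these queries. If one is not weak, we are done. Otherwise
$$\sum_i u_{i,\Lambda_i}\le\sum_i(w_i-w_{i+1})\le w_1.$$
The left side has total weight $pz=x/D$ and is supported on eliminated members of $V$. Hence there are at least $x/D$ of them. □

For real $D\ge1$ and integer $x\ge1$, define
$$G_D(0)=0,\qquad G_D(x)=1+G_D\bigl(x-\lceil x/D\rceil\bigr).$$
For integer $D$, a recurrence of this kind underlies Slavík's analysis of greedy set cover [15]. We can now state the first main result.

**Theorem 3** *For any class $C$, any protocol $P$ and $1\le p\le\max(1,d-s)$, let $D=s+(d-s)/p$. Then*
$$\frac dp\le \mathrm{RC}_p(C,P)\le G_D(N-1)\le\Bigl(D-\frac12\Bigr)\ln\frac ND+D+1.$$

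**Proof** The first inequality follows from (1). The map $x\mapsto x-\lceil x/D\rceil=\lfloor x(1-1/D)\rfloor$ is nondecreasing, and by induction so is $G_D$. Applying Lemma 2 to the version space in each round gives the second inequality.

For the third, note that $1\le D\le d<N$ and $1-1/D\le e^{-1/(D-1/2)}$. After $\lceil(D-\frac12)\ln(N/D)\rceil$ steps, the argument of the recurrence is less than $D$. Each further step lowers it by at least one. □

Since $\mathrm{RC}_p$ does not increase with $p$, we have $\mathrm{RC}_p=O((s+d/p)\ln N)$ for every $p$. The leading constant of (1) can also be nearly preserved.

**Corollary 4** *For $0<\varepsilon\le1/3$, the class $C$ can be learned with at most $(1+\varepsilon)d(\ln N+2)$ queries in at most $(1+1/\varepsilon)s(\ln N+2)$ rounds.*

**Proof** Take $p=1+\lfloor\varepsilon d/s\rfloor$. If $p\ge2$, then $1\le s\le d/3$, so $p+s\le1+2d/3\le d$. Thus Theorem 3 applies and gives at most $D(\ln N+2)$ rounds. Finally, $pD=d+s(p-1)\le(1+\varepsilon)d$ and $p>\varepsilon d/s$. □

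## 4 The sequential bound revisited

For $p=1$, Theorem 3 reads $\mathrm{LC}\le G_d(N-1)$. This is trivially exact for $d=1$. We show that it is exact in all other cases too.

**Theorem 5** *Let $2\le d<N$, and let $C\subseteq B_N$ consist of the $N$ variables. There is a hypothesis class $H\supseteq C$ such that the protocol $P$ of equivalence queries from $H$ has*
$$\mathrm{Gdim}(C,P)=d,\qquad \mathrm{LC}(C,P)=G_d(N-1).$$

**Proof** Identify an assignment with the set $A\subseteq C$ of variables that it makes true. The example $(A,0)$ eliminates $A$, and $(A,1)$ eliminates $C\setminus A$. Call a family of subsets of $C$ *thin* if every union of at most $d$ of its members misses at least two variables. Let $H$ consist of $C$ and all $h$ for which $h^{-1}(0)$ is thin.

We first show $\mathrm{Gdim}\le d$. If a scheme contains a YES answer, that answer leaves at most one function. Otherwise let $\mathcal E$ be the family of subsets of $C$ eliminated by its answers, and suppose that $\mathcal E$ is thin. The function $h$ with $h^{-1}(0)=\mathcal E$ belongs to $H$, so the scheme contains a counterexample to it. A counterexample $(A,0)$ would give both $A\in\mathcal E$ and $h(A)=1$. A counterexample $(A,1)$ would put both $A$ and $C\setminus A$ in $\mathcal E$. Both are impossible, so $\mathcal E$ is not thin.

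Next, partition $C$ into $d+1$ nonempty parts, one of them a singleton. Every $h\in H$ equals $1$ on some part $A$, and we answer it with $(A,0)$. Any $d-1$ answers of this scheme leave two parts. Hence $\mathrm{Gdim}=d$.

Finally, let the version space $V$ have $x+1\ge2$ members. A query $h\in C$ is answered by $(\{h\},0)$. For any other query, choose $v\in V$ and split $C\setminus\{v\}$ into $d$ sets, each with at most $\lceil x/d\rceil$ members of $V$. By thinness, $h(A)=1$ for one of these sets, and the teacher answers $(A,0)$. In both cases at most $\lceil x/d\rceil$ members of $V$ are eliminated. Monotonicity of $G_d$ gives $\mathrm{LC}\ge G_d(N-1)$, and Theorem 3 gives equality. □

As a consequence, the worst ratio in (1) has the same form as the greedy ratio in [15].

**Corollary 6** *Over all classes of size $N$ and all protocols of finite dimension, the largest value of $\mathrm{LC}/\mathrm{Gdim}$ is $\ln N-\ln\ln N+O(1)$.*

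**Proof** Theorem 3 bounds the ratio by $\ln N-\ln d-(\ln N)/(2d)+O(1)$, and $\ln d+(\ln N)/(2d)$ is least at $d=\frac12\ln N$.

Conversely, a step of the recurrence multiplies $x+d-1$ by at least $1-1/d$. Therefore $G_d(N-1)\ge(d-1)\ln(N/d)$. Apply Theorem 5 with $d=\lceil\ln N\rceil$. □

## 5 Learning in few rounds

To finish in $r$ rounds, we want each round to divide the version space by $N^{1/r}$. Lemma 2 never guarantees a factor greater than $2$. One could ask in advance everything that the sequential learner might ask in its next $(d\ln N)/r$ steps, but the resulting bound has $d$ in the exponent of $N$. We show that the exponent can be made independent of $d$.

Fix a real $t>1$ and an integer $k\ge1$, and put
$$m=s+1,\qquad \tau=t^m,\qquad \eta=\frac1{\tau(4d)^{1/k}},\qquad \theta=\frac{\eta}{16md\,\tau^k}.$$
In the next two lemmas, $V\subseteq C$ has at least $4\tau^k$ members. A set $X\subseteq V$ is *large* if $\|X\|\ge\|V\|/t$. A query *cuts* $X$ if each of its answers eliminates at least $\theta\|V\|$ members of $X$.

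### 5.1 A random query for all large sets

Lemma 1 supplies a query for each large set separately. We need one distribution that serves them all. The proof uses dependent random choice (see [7]).

**Lemma 7** *There is a finitely supported distribution on $Q$ under which every large set is cut with probability at least $\eta/4$.*

**Proof** The queries fall into finitely many types according to the sets they cut. By the minimax theorem, it suffices to take an arbitrary random large set $X$ and find one query that cuts it with probability at least $\eta/4$.

Call a tuple in $V^m$ *rare* if the probability that $X$ contains all its entries is less than $\eta$. Let $Y$ be the intersection of $km$ independent copies of $X$. Put $y=\|Y\|/\|V\|$, and let $\rho\|V\|^m$ be the number of rare tuples in $Y^m$. Convexity gives $\mathbb E y\ge t^{-km}=\tau^{-k}$, and then $\mathbb E y^m\ge\tau^{-km}$. Also $\mathbb E\rho\le\eta^{km}=\tau^{-km}(4d)^{-m}$. Hence we can fix $Y$ with
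$$y^m-2(2d)^s\rho\ge\tfrac12\tau^{-km}.$$
It follows that $\|Y\|\ge\|V\|/(2\tau^k)\ge2$, and that the fraction of rare tuples in $Y^m$ is at most $\frac12(2d)^{-s}$.

By Lemma 1, there is a query $q$ all of whose answers eliminate at least $\|Y\|/(2d)$ members of $Y$. Draw a tuple $(c_0,\dots,c_s)$ as follows. Choose $c_0$ uniformly in $Y$. List the answers to $q$ that contain $c_0$ as $\Lambda_1,\dots,\Lambda_s$, with repetitions if there are fewer than $s$. Then choose each $c_j$ independently and uniformly in $Y\setminus\Lambda_j$. This tuple has three properties:

1. No answer to $q$ contains all its entries.
2. It equals any given tuple with probability at most $(2d)^s/\|Y\|^m$.
3. Each entry equals any given function with probability at most $2d/\|Y\|$.

Let $\gamma(X)$ be the probability that all entries lie in $X$. By property 2, the tuple is rare with probability at most $1/2$. Thus $\mathbb E\gamma(X)\ge\eta/2$ for a fresh copy of $X$, and so $\gamma(X)\ge\eta/4$ with probability at least $\eta/4$.

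For such an $X$ and any $\Lambda\in P_q$, properties 1 and 3 give
$$\frac\eta4\le\gamma(X)\le\frac{2dm\,\|X\setminus\Lambda\|}{\|Y\|}.$$
Therefore $\|X\setminus\Lambda\|\ge\theta\|V\|$, and $q$ cuts $X$. □

### 5.2 From a random query to a round

The teacher sees the whole round before answering, and there are too many large sets for a direct union bound. We describe a superset of the survivors by a few of the answers, as in the sample compression argument of Littlestone and Warmuth [13].

**Lemma 8** *Let $M=1/(\eta\theta)$ and $p=\lceil40M\ln M\rceil$. There are $p$ queries such that any answers to them leave fewer than $\|V\|/t$ members of $V$.*

**Proof** Draw $q_1,\dots,q_p$ independently from the distribution of Lemma 7. Suppose that answers $\Lambda_1,\dots,\Lambda_p$ leave a large set. Start with $Z=V$. While some $\Lambda_i$ eliminates at least $\theta\|V\|$ members of $Z$, replace $Z$ by $Z\cap\Lambda_i$. The process uses a set $I$ of at most $u=\lfloor1/\theta\rfloor$ indices. The final set $Z$ is large, and no $q_i$ cuts it.

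We bound the probability that such $I$ and $Z$ exist. There are at most $(p+1)^u$ choices of $I$. Fix one and condition on the queries with indices in $I$. By double counting, each query has at most $st$ answers that contain a large set. Thus there are at most $(st)^u$ large candidates for $Z$. Each of the other queries cuts a given candidate independently with probability at least $\eta/4$. The probability in question is therefore at most
$$\bigl((p+1)st\bigr)^u e^{-\eta(p-u)/4}.$$

We have $M=16md\,\tau^{k+2}(4d)^{2/k}\ge32$. Hence $st\le M$, $p+1\le M^3$ and $u\le p/2$. Since $\eta p/8\ge5(\ln M)/\theta$, the displayed quantity is at most $M^{4/\theta}M^{-5/\theta}<1$. So some choice of the queries has the required property. □

This gives the second main result.

**Theorem 9** *For any class $C$, any protocol $P$ and all integers $r,k\ge1$, we have $\mathrm{RC}_p(C,P)\le r$ whenever*
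$$p\ge2^{22}\,k\,\bigl((s+1)d\bigr)^{1+5/k}\,N^{6k(s+1)/r}.$$

**Proof** Take $t=N^{1/r}$. If the version space has fewer than $4\tau^k$ members, the learner finishes in one round by separating every pair, with at most $8\tau^{2k}$ queries. Otherwise it applies Lemma 8, which divides the version space by more than $t$. Thus $r$ rounds suffice.

Using $\ln M\le kM^{1/k}$, we have
$$\lceil40M\ln M\rceil\le41kM^{1+1/k}\le41\cdot2^{16}\,k\,(md)^{1+5/k}\tau^{6k}.$$
Since $\tau=N^{(s+1)/r}$, both kinds of round have at most $p$ queries. □

**Corollary 10** *Fix $0<\varepsilon\le1$.*

1. *There is a constant $c_\varepsilon$ such that $p\ge c_\varepsilon(sd)^{1+\varepsilon}$ implies*
$$\mathrm{RC}_p(C,P)=O\Bigl(1+\frac{s\ln N}{\varepsilon^2\ln p}\Bigr).$$
2. *For a suitable number $r=O(s/\varepsilon^2)$ of rounds, the least total number of queries lies between $d$ and $O_{s,\varepsilon}(dN^\varepsilon)$.*

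**Proof** Take $k=\lceil10/\varepsilon\rceil$. For the first part, $2^{22}k(2sd)^{1+\varepsilon/2}\le p^{1-\varepsilon/4}$ when $c_\varepsilon$ is large enough. Theorem 9 then applies with $r=\lceil24k(s+1)\ln N/(\varepsilon\ln p)\rceil$. For the second part, use $d<N$ and $r=\lceil12k(s+1)/\varepsilon\rceil$. □

### 5.3 The dependence on ambiguity

Both upper bounds charge a number of rounds proportional to $s$. The next theorem shows that this dependence is necessary. Its two parts are proved in Examples 12 and 13 in the appendix.

**Theorem 11** *Let $s\ge2$.*

1. *For all integers $g\ge1$ and $L\ge4s^2$, there are a class of size $N=gL$ and a protocol with ambiguity at most $s$ and dimension at most $2sg$ such that, for all $p\le\sqrt L/(2s)$,*
$$\mathrm{RC}_p=\Omega\left(\Bigl(\frac{sg}{p}+\frac{s}{\ln^2(e+p/g)}\Bigr)\ln L\right).$$
*The implied constant is absolute.*
2. *For all integers $\ell\ge1$ and $K\ge2s$, there are a class of size $N=K^{(s-1)\ell}$ and a protocol with ambiguity at most $s$ and dimension $O_s(\ln N)$ such that $\mathrm{RC}_p\ge s\ell/6$ whenever $2p\le N^{1/(2\ell)}$.*

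Take $L\ge g$ in the first part. The case $p=1$ and (1) give $d=\Theta(sg)$. Thus Theorem 3 is optimal up to a constant for $p=O(d/s)$, and larger rounds gain only a further factor $O(\ln^2(e+ps/d))$. The case $s=2$, $p=1$ also shows that the factor $\log d$ saved in [11, 14] is lost as soon as two answers can be correct.

In the second part, given $r\ge s$, take $\ell=\lfloor6r/s\rfloor+1$. Every $r$-round learner then needs more than $\frac12N^{s/(14r)}$ queries in some round, although $d=O_s(\ln N)$. So the order $s/r$ of the exponent in Theorem 9 is optimal. For $p$ between $d/s$ and $(sd)^{1+\varepsilon}$, our bounds on the number of rounds differ by logarithmic factors, and we leave the exact order open.

## A Examples

In both examples $C$ is described as a finite set, whose elements may be any distinct Boolean functions. A query lists between $2$ and $s$ pairwise disjoint subsets of $C$, and an answer states that the target is outside one of them. This always defines a protocol with ambiguity at most $s$.

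**Example 12**

Arrange $C$ in $g$ rows of length $L$. An *interval query* lists $s$ disjoint nonempty intervals of one row. A *pair query* lists any two distinct singletons.

*The dimension.* Given a scheme, call an interval *open* if it is not the set eliminated by any answer of the scheme. No row has $s$ disjoint open intervals. By the greedy piercing argument for intervals, at most $s-1$ points meet all open intervals of a row. The at most $s$ gaps left by these points are not open. Thus at most $sg$ answers leave at most $(s-1)g$ concepts, and answers to pair queries remove these one by one until one remains. Hence $\mathrm{Gdim}\le2sg$.

*One row.* We claim that, for a nonempty subset $V$ of a row and at most $u$ interval queries, $u\ge1$, the teacher can keep a fraction $\exp(-O(\lambda^2/s))$ of $V$, where $\lambda=\ln(2u)$.

Suppose first that $s\le448\lambda$. The endpoints of the intervals divide the row into at most $2us+1$ segments. Each segment meets at most one interval of each query, so the teacher can spare the segment with the most members of $V$. This suffices because $\ln(2us+1)=O(\lambda)=O(\lambda^2/s)$.

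Now suppose that $s>448\lambda$. Renumber $V$ as $1,\dots,v$ and restrict the intervals to $V$. If a query has an interval of length at most $v/(2u^2s)$, eliminate that interval. These answers cost at most $v/(2us)$ points in total.

Every other query has at least $s/2$ intervals with lengths between $v/(2u^2s)$ and $2v/s$. In each of these, select a dyadic interval of more than a quarter of its length. The original interval lies in the sevenfold concentric enlargement of the selected one. The selected intervals have at most $1+\log_2(16u^2)\le8\lambda$ different lengths, so each point lies in the enlargements of at most $56\lambda$ distinct selected intervals.

Mark the distinct selected intervals independently with probability $4\lambda/s$. If a query has an interval whose selected part is marked, eliminate that interval. A point avoids all marked enlargements with probability at least
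$$(1-4\lambda/s)^{56\lambda}\ge e^{-448\lambda^2/s}.$$
A given query has no marked part with probability at most $e^{-2\lambda}=(2u)^{-2}$. In that case eliminate any of its intervals of length at most $2v/s$. The expected total cost of these answers is at most $v/(2us)$.

Since $e^{-448\lambda^2/s}\ge e^{-\lambda}=1/(2u)$, the expected fraction kept is at least
$$e^{-448\lambda^2/s}-\frac1{us}\ge\Bigl(1-\frac2s\Bigr)e^{-448\lambda^2/s}.$$
This proves the claim.

*All rows.* Let $V_i$ be the set of survivors in row $i$, and call the row *active* if $\|V_i\|>2sp$. Put
$$\Phi=\sum_{i\text{ active}}\ln\frac{\|V_i\|}{2sp}.$$
Initially $\Phi\ge\frac g2\ln L$, and learning is unfinished while $\Phi>0$.

The teacher answers each pair query by eliminating its first concept, and charges the query to that concept's row. Each active row loses at most a fraction $1/(2s)$ in this way. Interval queries are charged to their own rows. They are answered by the claim in active rows and arbitrarily in the others. Each active row keeps a survivor, so the answers are legitimate.

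If row $i$ is charged $u_i$ queries, then $\Phi$ falls by
$$O\Bigl(\frac1s\sum_{u_i\ge1}\ln^2(2u_i)\Bigr)=O\Bigl(\frac1s\min\{p,\ g\ln^2(e+p/g)\}\Bigr).$$
Here we used $\ln^2(2u)=O(u)$ and the concavity of $\ln^2(e+u)$ for $u\ge0$. The first part of Theorem 11 follows. □

**Example 13**

Let $m=s-1$, let $\Gamma=\{1,\dots,K\}^m$, and let $C=\Gamma^\ell$ be the set of sequences of $\ell$ grid points. A query consists of:

- a prefix $v$ of fewer than $\ell$ points;
- an affine subspace $F\subseteq\mathbb R^m$ of dimension $j\ge1$;
- nonempty sets $A_0,\dots,A_j\subseteq F\cap\Gamma$ such that every tuple in $A_0\times\dots\times A_j$ is affinely independent.

The $i$-th answer eliminates the sequences that begin with $v$ followed by a point of $A_i$. The sets $A_i$ are pairwise disjoint, and there are at most $s$ of them.

*The dimension.* We use the following form of the density theorem of Fox, Pach and Suk [6]. For each semialgebraic relation $E\subseteq(\mathbb R^m)^{j+1}$ there is $\delta>0$ with this property: if $W\subseteq\mathbb R^m$ is finite and at least half of $W^{j+1}$ lies in $E$, then there are $A_0,\dots,A_j\subseteq W$, each of size at least $\delta\|W\|$, whose product lies in $E$. Affine independence is semialgebraic, since it is the nonvanishing of a Gram determinant.

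Suppose that the learner knows a prefix of the target, and that $W$ is the set of candidates for the next point, with $\|W\|\ge2$. Choose an affine subspace $F$ of least dimension $j$ such that
$$\|F\cap W\|\ge(2m)^{j-m}\|W\|.$$
The whole space satisfies this condition, so $F$ exists.

If $j=0$, then $\|W\|\le(2m)^m$, and a query with two singletons on a line eliminates one candidate. Otherwise, every affine subspace of smaller dimension contains at most a fraction $1/(2m)$ of $F\cap W$. Hence $j+1$ independent uniform points of $F\cap W$ are affinely independent with probability at least $1/2$, and the density theorem applies to $F\cap W$.

In both cases some query eliminates a positive fraction of $W$, depending only on $s$, whatever the answer. The next point is thus found with $O_s(\ln K)$ queries. Therefore $\mathrm{Gdim}\le\mathrm{LC}=O_s(\ln N)$.

*One round.* The teacher maintains a prefix $v$ and a set $W\subseteq\Gamma$ such that every sequence beginning with $v$ and a point of $W$ survives. We show that, if $\|W\|\ge2p$, it can answer $p$ queries while keeping a subset of $W$ of size at least $\|W\|/K^3$.

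For $a\in\Gamma$, say that a query *spoils* a point $c\in W$ in either of two cases:

1. Its prefix begins with $v$ followed by $c$.
2. Its prefix is $v$, its subspace $F$ contains $c$, and $x\mapsto a\cdot x$ is constant on $F$.

An affine subspace of dimension $i$ contains at most $K^i$ grid points, because it projects injectively to some $i$ coordinates. So if $F$ has dimension $j$, it contains at most $K^j$ points of $W$, and a uniform $a\in\Gamma$ is orthogonal to its directions with probability at most $K^{-j}$. Each query therefore spoils at most one point in expectation.

Fix $a$ for which at most $p$ points are spoiled. The function $a\cdot x$ takes at most $mK^2$ values on $\Gamma$. Hence one of its level hyperplanes $\Pi$ contains a set $W'$ of unspoiled points with
$$\|W'\|\ge\frac{\|W\|}{2mK^2}\ge\frac{\|W\|}{K^3}.$$

Every query has an answer that spares all sequences beginning with $v$ and a point of $W'$:

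- If its prefix is a proper prefix of $v$, choose a set $A_i$ that omits the next point of $v$.
- If its prefix properly extends $v$ or is incomparable with $v$, any answer works.
- If its prefix is $v$ and $F\subseteq\Pi$, then $F\cap W'=\emptyset$, and any answer works.
- If its prefix is $v$ and $F\not\subseteq\Pi$, then $F\cap\Pi$ cannot contain $j+1$ affinely independent points. Some $A_i$ therefore misses $\Pi$, and the teacher chooses it.

*All rounds.* Suppose that $2p\le N^{1/(2\ell)}=K^{m/2}$. Starting from $W=\Gamma$, the condition $\|W\|\ge2p$ holds at the start of each of the first $\lfloor m/6\rfloor+1\ge s/6$ rounds, and $W$ remains nonempty after them. The teacher then appends a point of $W$ to $v$ and starts again with $W=\Gamma$. It does this for each of the $\ell$ positions.

At the start of every such round, at least two concepts survive. Hence $\mathrm{RC}_p\ge s\ell/6$, which proves the second part of Theorem 11. □
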